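# The Critical Dimension of Randomised Gaussian Process Upper Confidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised Gaussian process upper confidence bound (RGP-UCB) draws its trade-off parameter from a gamma distribution that does not depend on the dimension $d$ of the search space. We ask how large a dimension this distribution can serve. Under the standard Lipschitz assumption, we prove that the Bayesian regret is $O(\sqrt{T\gamma_T\log T})$ for every kernel if and only if $d\le 2\theta/\log(1+\theta/2)$. Here $\theta$ is the gamma scale and $\gamma_T$ is the maximum information gain. Above this dimension we find the exact worst-case regret exponent for kernels of polylogarithmic information gain. The analysis extends to other distributions and other levels of smoothness. It shows that $d\log t$ is the exact threshold for ordinary GP-UCB. It also shows that a fixed distribution of finite mean achieves regret $T^{1/2+o(1)}\sqrt{\gamma_T}$ for every kernel if and only if its tail is heavier than exponential.

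## 1 Introduction

Many design problems in science and engineering can only be solved through costly experiments. *Bayesian optimisation* reduces their number by fitting a statistical model to past results and using it to choose the next input. The choice must weigh learning about the system (*exploration*) against using what has been learned (*exploitation*). As the experiments are expensive, it is important to know how much exploration a guarantee really requires.

In *Gaussian process upper confidence bound* (GP-UCB) [Srinivas et al., 2010], this balance is set by a trade-off parameter $\beta_t$. Its theoretical value grows in proportion to $d\log t$ and is widely regarded as too large. Berk et al. [2020] proposed RGP-UCB, which draws $\beta_t$ from a gamma distribution with a free scale $\theta$, and stated a regret bound for every $\theta$. Their distribution has an unusual feature: $d$ does not appear in it. Their proof derives a condition involving the size of a discretisation of the search space, and then chooses the gamma shape without that factor. Takeno et al. [2023] pointed out problems in the proof and obtained a bound by putting the factor back. This changes the algorithm, and leaves the original one unexplained.

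We ask whether the dimension was needed. The answer is a sharp threshold. The original algorithm attains its stated rate for all kernels up to a critical dimension, which is always greater than four. Beyond it, a single kernel forces polynomially larger regret. The same analysis shows how to remove both $d$ and $t$ from the distribution, at a logarithmic cost.

This paper contributes:

- Matching upper and lower bounds on the worst-case regret exponent, in terms of the distribution of $\beta_t$ (Theorem 3).
- The critical dimension of RGP-UCB, and the exact exponent above it (Theorem 4).
- A characterisation of the fixed distributions that work for every kernel on a continuous search space (Theorem 5).

## 2 Background

This section fixes the model and reviews the guarantees that are already known.

### 2.1 Bayesian Optimisation

We maximise an unknown function $f$ over $\mathcal X=[0,1]^d$. In round $t$ we choose $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,\lambda)$ variables with $\lambda>0$. With $x^*$ a maximiser of $f$, the *Bayesian regret* is

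$$BR_T=\sum_{t=1}^T\mathbb E\,[f(x^*)-f(x_t)].$$

### 2.2 Gaussian Process

The function $f$ is a centred Gaussian process, independent of the noise, with a known kernel $k\not\equiv0$ satisfying $k(x,x)\le1$. After $t$ rounds its posterior mean and standard deviation are $\mu_t$ and $\sigma_t$. The *maximum information gain* is

$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det(\mathbf I+\lambda^{-1}\mathbf K_T),$$

where $\mathbf K_T$ is the kernel matrix. By Lemmas 5.3 and 5.4 of Srinivas et al. [2010], every algorithm satisfies

$$S_T:=\sum_{t=1}^T\mathbb E\,[\sigma_{t-1}^2(x_t)]\le\frac{2\gamma_T}{\log(1+1/\lambda)}.\tag{1}$$

For $\nu>0$ let $q=\lceil\nu\rceil-1$. Let $\|f\|_\nu$ be the sum of the supremum norms of the derivatives of order at most $q$ and the $(\nu-q)$-Hölder constants of those of order $q$. We write $\mathcal K_\nu$ for the kernels with $\|f\|_\nu<\infty$ almost surely. For these, Fernique's theorem [Ledoux and Talagrand, 1991] gives a constant $c_0>0$ with

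$$\mathbb E\exp(c_0\|f\|_\nu^2)\le2.\tag{2}$$

The standard assumption, used by Srinivas et al. [2010] and Berk et al. [2020], is that each $\sup_x|\partial f/\partial x_i|$ has a Gaussian tail. It implies $k\in\mathcal K_1$. By (2), it holds for every $k\in\mathcal K_1$ with continuously differentiable paths.

Throughout, we put

$$D=d/\nu,\qquad \bar D=\max(D,1).$$

Under the standard assumption, $D=d$. Constants $C$ may depend on $d,\nu,k$ and $\lambda$, and may change from line to line.

### 2.3 Acquisition Functions

We consider the rule

$$x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x).\tag{3}$$

Ties are broken by any measurable function of the data and $\beta_t$. A *schedule* is a sequence of independent positive random variables $\beta_t$ with finite means, independent of $f$ and the noise.

#### GP-UCB

Srinivas et al. [2010] use a deterministic $\beta_t\sim(4d+4)\log t$ and prove a high-probability bound of order $\sqrt{T\gamma_T\log T}$. Iwazaki [2025] improved this bound for squared exponential and smooth Matérn kernels. In the other direction, Takeno et al. [2024] showed that a constant $\beta_t$ can have linear Bayesian regret. Wang and Zhang [2023] and Xu [2026] proved lower bounds for the large schedules used when $f$ is a fixed element of a reproducing kernel Hilbert space. Our lower bound concerns schedules that grow, but too slowly, under a correct prior.

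#### RGP-UCB

Berk et al. [2020] draw $\beta_t\sim\Gamma(\kappa_t,\theta)$, with shape

$$\kappa_t=\frac{\log\big((t^2+1)/\sqrt{2\pi}\big)}{\log(1+\theta/2)}.\tag{4}$$

As (4) is negative at $t=1$, we take $\kappa_1=\kappa_2$. The bound they state is, by (1), of order $\sqrt{T\gamma_T\log T}$. Vaswani et al. [2020] randomised the confidence width in a similar way for multi-armed and linear bandits.

Takeno et al. [2023; 2024] introduced IRGP-UCB, which uses a shifted exponential distribution. On a finite search space this distribution can be kept fixed. On a continuous one, their bound $O(\sqrt{T\gamma_T\log T})$ uses a shift of about $4d\log t$. Zheng [2026] instead computes the distribution from the current posterior, and obtains $O(\sqrt T\log\log T)$ regret for the squared exponential kernel. None of these results covers (4), or gives a guarantee for a fixed distribution over all of $\mathcal K_1$.

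## 3 Proposed Method

We first describe a schedule that depends on neither $d$ nor $t$. We then analyse general schedules, so that this one, (4) and GP-UCB can be treated together.

### 3.1 RGP-UCB with a Random Scale

A fixed gamma distribution will turn out to produce large values too rarely. This can be repaired by drawing its scale at random as well, as in Algorithm 1.

> **Algorithm 1: RGP-UCB with a random scale**
>
> **Input:** $\theta>0$, $a>0$, number of rounds $T$.
>
> For $t=1,\dots,T$:
> 1. Draw $r_t\sim\Gamma(1+a,1/\theta)$, and then $\beta_t\sim\Gamma(1,1/r_t)$.
> 2. Choose $x_t$ by (3), observe $y_t$ and update the Gaussian process.

The resulting distribution has $\mathbb P(\beta_t\ge u)=(1+u/\theta)^{-1-a}$. Its mean $\theta/a$ can be as small as the user likes.

### 3.2 Theoretical Analysis: Upper Bound

Define

$$U_t(b)=\max_x\{\mu_{t-1}(x)+b\sigma_{t-1}(x)\}.$$

This function of $b$ is convex, non-decreasing and known before $\beta_t$ is drawn. Following Russo and Van Roy [2014], we split the regret using an upper confidence bound. Its level $b_t$ is chosen in the analysis and is not known to the algorithm.

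**Lemma 1.** *For any numbers $b_t\ge1$, the expected regret of round $t$ equals*

$$\underbrace{\mathbb E[f(x^*)-U_t(b_t)]}_{R_{1,t}}+\underbrace{\mathbb E[U_t(b_t)-U_t(\sqrt{\beta_t})]}_{R_{2,t}}+\underbrace{\mathbb E[\sqrt{\beta_t}\,\sigma_{t-1}(x_t)]}_{R_{3,t}}.$$

*Proof.* We have $\mathbb E f(x_t)=\mathbb E\mu_{t-1}(x_t)$, and (3) gives $\mu_{t-1}(x_t)=U_t(\sqrt{\beta_t})-\sqrt{\beta_t}\sigma_{t-1}(x_t)$. ∎

We begin with the first term. We group points by their posterior standard deviation, the idea behind the uniform bands of Tuo and Wang [2020], and give each group its own grid.

**Lemma 2.** *If $k\in\mathcal K_\nu$, then $R_{1,t}\le Cb_t^Ce^{-b_t^2/(2\bar D)}$.*

*Proof.* Condition on the past, and write $g=f-\mu_{t-1}$, $\sigma=\sigma_{t-1}$ and $b=b_t$. It suffices to bound $\mathbb E\sup_x(g(x)-b\sigma(x))_+$.

The conditional law of $g$ is the same as if the past inputs had been fixed in advance. For fixed inputs, $f$ is the sum of $g$ and an independent centred process. By Jensen's inequality, (2) therefore holds for $g$. Choose $K$, depending only on $c_0$, so that $\mathbb P(\|g\|_\nu>Kb)\le2e^{-b^2}$. By Cauchy–Schwarz, this event contributes at most $Ce^{-b^2/2}$.

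For $\eta\in(0,1]$, divide $\mathcal X$ into at most $C(b^2/\eta)^D$ cubes of side $h$, where $h^\nu\le\eta/b^2$. Let $P_Q$ be the degree-$q$ Taylor polynomial of $g$ at the centre of cube $Q$. On $Q$ we have $|g-P_Q|\le C\|g\|_\nu\eta/b^2$. In particular, the standard deviation of $P_Q(x)$ is at most $\sigma(x)+C\eta/b^2$.

The $n=\binom{d+q}{q}$ coefficients of $P_Q$ can be written as a linear image of a standard normal vector $W_Q\in\mathbb R^n$. So $P_Q(x)$ is at most $|W_Q|$ times its standard deviation, for all $x$ at once. On the event $\|g\|_\nu\le Kb$, this gives

$$g(x)\le\big(\sigma(x)+C\eta/b^2\big)|W_Q|+C\eta/b\qquad(x\in Q).\tag{5}$$

If $\eta/2<\sigma(x)\le\eta$, then (5) implies

$$g(x)-b\sigma(x)\le C\eta\,\big(|W_Q|-b+C/b\big)_+.$$

The expectation of the right side is at most $C\eta b^ne^{-b^2/2}$. Summing over cubes, all points with $\eta/2<\sigma(x)\le\eta$ contribute at most

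$$Cb^{n+2D}\eta^{1-D}e^{-b^2/2}.\tag{6}$$

Let $\eta_0=e^{-b^2/(2\bar D)}$. There are $O(b^2)$ values $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge\eta_0$. For each of them,

$$\eta^{1-D}e^{-b^2/2}\le\eta_0^{1-\bar D}e^{-b^2/2}=\eta_0,$$

so (6) has the required form.

The remaining points have $\sigma(x)\le\eta_0$. For these, (5) with $\eta=\eta_0$ gives $g(x)\le C\eta_0(1+\max_Q|W_Q|)$. There are $e^{O(b^2)}$ cubes, so this has expectation at most $Cb\eta_0$. ∎

The second term is the cost of drawing $\beta_t$ below $b_t^2$. We charge it to the rounds in which $\beta_t$ is large. Dividing by the probability of optimism in this way is familiar from Vaswani et al. [2020].

**Lemma 3.** *If $p_t=\mathbb P(\beta_t\ge b_t^2)>0$, then*

$$R_{2,t}\le b_t(1-p_t)\sqrt{\mathbb E[\sigma_{t-1}^2(x_t)]/p_t}.$$

*Proof.* Let $v_t=(U_t(b_t)-U_t(0))/b_t\ge0$, which is independent of $\beta_t$. Monotonicity of $U_t$ gives $R_{2,t}\le b_t(1-p_t)\mathbb Ev_t$. When $\beta_t\ge b_t^2$, the inequality $\mu_{t-1}(x_t)\le U_t(0)$ and convexity give

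$$\sigma_{t-1}(x_t)\ge\frac{U_t(\sqrt{\beta_t})-U_t(0)}{\sqrt{\beta_t}}\ge v_t.$$

Hence $p_t\mathbb Ev_t^2\le\mathbb E[\sigma_{t-1}^2(x_t)]$, and the claim follows. ∎

These estimates combine into a bound for any schedule.

**Theorem 1.** *Let $k\in\mathcal K_\nu$. Suppose that $b_t\ge1$ and $p_t=\mathbb P(\beta_t\ge b_t^2)>0$ for $t\ge t_0$. Then, with sums over $t_0\le t\le T$,*

$$BR_T\le Ct_0+\sqrt{S_T}\left(\sqrt{\sum\mathbb E\beta_t}+\sqrt{\sum\frac{b_t^2(1-p_t)^2}{p_t}}\right)+C\sum b_t^Ce^{-b_t^2/(2\bar D)}.$$

*Proof.* Each round before $t_0$ costs at most $2\mathbb E\sup|f|$. For the others, apply Lemmas 1–3, and use Cauchy–Schwarz on $\sum R_{2,t}$ and $\sum R_{3,t}$. ∎

### 3.3 Theoretical Analysis: Lower Bound

We now build one kernel on which Theorem 1 gives the correct exponent. Disjoint smooth bumps are a standard device for lower bounds [Scarlett et al., 2017]. Independent bump heights would make $\gamma_T$ large, so we instead generate very many nearly uncorrelated heights from a few Gaussian variables. We also give them a shared offset. Once the algorithm learns that the offset is negative, it abandons all of the bumps, although the best of them contains the optimum.

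For $j\ge1$ let

$$N_j=2^{dj^2},\qquad L_j=\log N_j,\qquad m_j=\lceil L_j^2\rceil,\qquad h_j=2^{-j-j^2},\qquad \tau_j=\tau_0\,2^{-j}h_j^\nu,$$

where $\tau_0>0$ is a small constant. Fix unit vectors $u_{j,1},\dots,u_{j,N_j}\in\mathbb R^{m_j}$ with

$$|\langle u_{j,i},u_{j,i'}\rangle|\le3/\sqrt{L_j}\qquad(i\ne i').\tag{7}$$

Such vectors exist. For normalised random sign vectors, Hoeffding's inequality and a union bound show that (7) fails with probability at most $N_j^2e^{-9L_j/2}<1$.

Let $\psi\ge0$ be a smooth function with maximum 1 and compact support in $(0,1)^d$. Divide $[2^{-j},2^{1-j}]^d$ into $N_j$ cubes of side $h_j$, and let $\psi_{j,i}$ be the copy of $\psi$ rescaled to the $i$th cube. Take independent variables $w_j\sim\mathcal N(0,L_j)$ and $\xi_j\sim\mathcal N(0,\mathbf I_{m_j})$, and define

$$f=\sum_{j\ge1}f_j,\qquad f_j=\tau_j\sum_{i=1}^{N_j}z_{j,i}\psi_{j,i},\qquad z_{j,i}=w_j+\langle\xi_j,u_{j,i}\rangle.$$

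We call $f_j$ *block $j$*, and write $k^\circ$ for the kernel of $f$. It depends only on $d$ and $\nu$.

**Lemma 4.** *For small $\tau_0$, we have $k^\circ\in\mathcal K_\nu$ and $\gamma_T=O(\log^4T)$. If $\nu=1$, the standard assumption holds. Moreover, the event*

$$G_j=\{f_l\le0\text{ for all }l<j\}\cap\{f_l\le\tau_j\text{ for all }l>j\}$$

*has probability at least $e^{-Cj}$ for large $j$.*

*Proof.* The supports are disjoint, so $k^\circ(x,x)\le\sup_j\tau_j^2(L_j+1)\le1$ for small $\tau_0$. Also $\|f_j\|_\nu\le C\tau_jh_j^{-\nu}\max_i|z_{j,i}|$, and $\mathbb E\max_i|z_{j,i}|\le C\sqrt{L_j}$. Hence $\sum_j\|f_j\|_\nu<\infty$ almost surely. For $\nu=1$, the series converges in $C^1$.

Every kernel matrix is block diagonal, and block $j$ has rank at most $m_j+1$. For any $J$, therefore,

$$\gamma_T\le\sum_{j\le J}\frac{m_j+1}2\log(1+T/\lambda)+\frac T{2\lambda}\sup_{j>J}\tau_j^2(L_j+1).$$

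Taking $J=\lceil C\sqrt{\log T}\rceil$ makes the last term bounded. The first is $O(J^5\log T)$.

Finally, $f_l\le0$ whenever $w_l\le-2\sqrt{L_l}$ and $\max_i\langle\xi_l,u_{l,i}\rangle\le2\sqrt{L_l}$. By a union bound this has probability at least $\Phi(-2)(1-1/N_l)\ge\Phi(-2)/2$, where $\Phi$ is the standard normal distribution function. For the later blocks, $\sum_{l>j}\mathbb E\sup|f_l|=o(\tau_j)$. Markov's inequality and independence of the blocks complete the proof. ∎

Fix $s>0$. For horizon $T$, let $j$ be the first index with $\tau_j\le T^{-s}$, and drop $j$ from the notation. Then

$$\tau=T^{-s+o(1)},\qquad L=(sD+o(1))\log T,\qquad\mathbb P(G)=T^{-o(1)}.\tag{8}$$

Let $\mathcal G_0$ be generated by all the $\beta_t$ and all blocks other than $j$. Let $\mathcal G_t$ add the data of the first $t$ rounds. The blocks are independent and each observation involves at most one of them. So the law of $(w,\xi)$ given $\mathcal G_t$ is the Gaussian posterior that the algorithm uses. Write $\hat w_t,\hat\xi_t,\hat z_{t,i}$ for posterior means, which are $\mathcal G_t$-martingales, and $\sigma_{t,i}$ for the posterior standard deviation of $z_i$.

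By (7) and Slepian's inequality [Ledoux and Talagrand, 1991], $\max_i\langle\xi,u_i\rangle$ stochastically dominates the maximum of $N$ standard normal variables with common correlation $3/\sqrt L$. Thus

$$\max_i\langle\xi,u_i\rangle\ge(\sqrt2-o(1))\sqrt L\tag{9}$$

with probability tending to one, and also in expectation.

The next lemma shows that the algorithm abandons block $j$ unless $\beta_t$ is often large.

**Lemma 5.** *Let $0<s<1/2$ and $0<c<2Ds$. Let $H$ be the event that at most $\lambda/\tau^2$ of $\beta_1,\dots,\beta_T$ exceed $c\log T$. There are constants $A,p>0$ with the following property for all large $T$. On $H$, with probability at least $p$ given $\mathcal G_0$, we have $\max f_j\ge2\tau$ and block $j$ is queried at most $(A+2)\lambda/\tau^2$ times.*

*Proof.* Put $b=\sqrt{c\log T}$. By (8), $b/\sqrt L\to r:=\sqrt{c/(sD)}<\sqrt2$. Set $\varepsilon=(\sqrt2-r)/4$, $A=32/\varepsilon^2$ and $\omega=\tau^2/\lambda$. We take $T$ large enough that $\omega\le1$.

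*Step 1: the queries.* On bump $i$ of block $j$, the acquisition function equals

$$\tau\psi_i(x)\big(\hat z_{t-1,i}+\sqrt{\beta_t}\,\sigma_{t-1,i}\big).$$

Its global maximum is positive, because some block has never been queried. So bump $i$ can be queried only when the bracket is positive, and only at a point with $\psi_i=1$. Each such query observes $z_i$ with noise variance $1/\omega$. Let $V_{t,i}$ be $\omega$ times the number of queries of bump $i$ up to round $t$, and let $V_t=\sum_iV_{t,i}$.

*Step 2: posterior variances.* These depend only on the inputs. They are at most the mean squared error of any linear estimator, computed with the inputs held fixed. Averaging the observations of bump $i$ gives

$$\sigma_{t,i}^2\le1/V_{t,i}.\tag{10}$$

The average of all observations of the block, divided by $\tau$, is $w+\langle\xi,\bar u\rangle$ plus noise of variance $1/V_t$. Here $\bar u=\sum_iV_{t,i}u_i/V_t$. Using $|\bar u|\le1$ and (7), we obtain

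$$\operatorname{Var}(w\mid\mathcal G_t)\le\frac1{V_t}+\min\left\{1,\ \frac{\max_iV_{t,i}}{V_t}+\frac3{\sqrt L}\right\}.\tag{11}$$

As $\langle\xi,u_i\rangle$ has prior variance 1,

$$\sigma_{t,i}\le1+\sqrt{\operatorname{Var}(w\mid\mathcal G_t)}.\tag{12}$$

Conditioning also on $w$ can only reduce the covariance of $\xi$. With $M=\sum_iV_{t,i}u_iu_i^\top$, we therefore have $\operatorname{Cov}(\xi\mid\mathcal G_t)\succeq(\mathbf I+M)^{-1}\succeq\mathbf I-M$. Hence

$$\operatorname{tr}\big(\mathbf I-\operatorname{Cov}(\xi\mid\mathcal G_t)\big)\le V_t.\tag{13}$$

*Step 3: posterior means.* Let $\zeta$ be the first round with $V_t\ge A+2$, or $T$ if there is no such round up to $T$. By (13), $\mathbb E[|\hat\xi_\zeta|^2\mid\mathcal G_0]\le A+3$. Doob's inequality then gives $\max_{t\le\zeta}|\hat\xi_t|\le L^{1/4}$, except with conditional probability at most $(A+3)/\sqrt L$.

At the first round $\zeta_0$ with $V_t\ge1$, if there is one, (11) bounds the variance of $w$ by 2. Apply Doob's inequality to the martingale $\hat w_t-\hat w_{\zeta_0}$, for $\zeta_0\le t\le T$, with the terminal value $w-\hat w_{\zeta_0}$ appended. Except with conditional probability at most $2/\sqrt L$, we get $|\hat w_t-w|\le2L^{1/4}$ for all these $t$.

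So, with probability $1-o(1)$ given $\mathcal G_0$,

$$\hat z_{t,i}\le w+3L^{1/4}\quad\text{for all }i\text{ and all }t\le\zeta\text{ with }V_t\ge1.\tag{14}$$

The event $-(r+2\varepsilon)\le w/\sqrt L\le-(r+\varepsilon)$ is independent of $\mathcal G_0$ and has a fixed positive probability. Intersect it with (14) and with $\max_i\langle\xi,u_i\rangle\ge(r+3\varepsilon)\sqrt L$. By (9), the intersection has conditional probability at least some $p>0$. On it, for large $T$, we have $\max f_j\ge\varepsilon\tau\sqrt L\ge2\tau$, and the right side of (14) is at most $-(1+\varepsilon/2)b$.

*Step 4: counting.* Work on this intersection and on $H$. Call round $t\le\zeta$ *ordinary* if $\beta_t\le b^2$. The other rounds add at most 1 to $V_\zeta$ in total.

If $V_{t-1}\ge1$, Steps 1 and 3 show that an ordinary round can query bump $i$ only when $\sigma_{t-1,i}>1+\varepsilon/2$. By (10), no ordinary round queries a bump with $V_{t-1,i}\ge1$. Therefore $V_{t,i}\le2+\omega\le3$ for all $i$ and all $t\le\zeta$.

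Once $V_{t-1}\ge A$, (11) and (12) now give, for every $i$ and large $T$,

$$\sigma_{t-1,i}\le1+\sqrt{4/A+3/\sqrt L}\le1+\varepsilon/2.$$

From then on, no ordinary round queries the block. It follows that $V_\zeta<A+\omega+1\le A+2$. Hence $\zeta=T$ and $V_T<A+2$, as required. ∎

This gives the lower bound.

**Theorem 2.** *Under $k^\circ$, every schedule has $BR_T\ge T^{1/2-o(1)}$. Moreover, let $0<s<1/2$ and $0<c<2Ds$. Along any sequence of horizons for which*

$$\sum_{t\le T}\mathbb P(\beta_t>c\log T)\le\lambda T^{2s}/2,\tag{15}$$

*we have $BR_T\ge T^{1-s-o(1)}$.*

*Proof.* We prove the second claim first. By (15), $\tau\le T^{-s}$ and Markov's inequality, $\mathbb P(H)\ge1/2$. The events $G$ and $H$ are independent and $\mathcal G_0$-measurable. On $G\cap H$ and the event of Lemma 5, we have $f(x^*)\ge2\tau$. Also $f(x_t)\le\tau$ in all but $T^{2s+o(1)}=o(T)$ rounds. Regret is never negative, so

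$$BR_T\ge\tfrac p2\,\mathbb P(G)\,(T-o(T))\,\tau=T^{1-s-o(1)}.$$

For the first claim, take any $s>1/2$, and again put $\omega=\tau^2/\lambda$. The vector $(w/\sqrt L,\xi)$ is standard normal, and each $z_i$ is a linear functional of it with norm $\sqrt{L+1}$. The argument for (13) shows that, for $t\le T$, its posterior mean has expected squared norm at most $T\omega(L+1)$ given $\mathcal G_0$. Hence

$$\mathbb E\big[\max_i|\hat z_{t,i}|\,\big|\,\mathcal G_0\big]\le(L+1)\sqrt{T\omega}\to0.$$

On $G$ and for large $T$, it follows that $\mathbb E[f(x_t)\mid\mathcal G_0]\le2\tau$. By (9), $\mathbb E[f(x^*)\mid\mathcal G_0]\ge3\tau$. So $BR_T\ge T\tau\,\mathbb P(G)=T^{1-s-o(1)}$, and we let $s\downarrow1/2$. ∎

We can now match the two bounds.

**Theorem 3.** *Let $D\ge1$. Suppose that $\mathbb E\beta_t\le t^{o(1)}$, and that*

$$I(c)=\lim_{t\to\infty}\frac{-\log\mathbb P(\beta_t\ge c\log t)}{\log t}\in[0,\infty]$$

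*exists for every $c>0$. With $\sup\emptyset=0$, define*

$$c_*=\sup\{c>0:I(c)+c/D\le1\},\qquad\rho=1-\frac{c_*}{2D}.$$

*Then $BR_T\le T^{\rho+o(1)}\sqrt{\gamma_T}$ for every $k\in\mathcal K_\nu$, and $BR_T=T^{\rho+o(1)}$ for $k^\circ$. In particular, $\rho$ is the worst-case regret exponent over kernels in $\mathcal K_\nu$ with polylogarithmic information gain.*

*Proof.* Note that $I$ is non-decreasing and $c_*\le D$. If $c_*=0$, the upper bound follows from $BR_T=O(T)$. Otherwise take $c<c_*$ and $b_t^2=c\log t$ in Theorem 1. Then $p_t\ge t^{c/D-1-o(1)}$, so by (1) every term is at most $T^{1-c/(2D)+o(1)}\sqrt{\gamma_T}$. Let $c\uparrow c_*$.

If $c_*=D$, the lower bound is the first claim of Theorem 2. Otherwise take $c_*<c<D$ and $c/(2D)<s<1/2$. Since $I(c)>1-c/D$,

$$\sum_{t\le T}\mathbb P(\beta_t>c\log T)\le\sum_{t\le T}\mathbb P(\beta_t\ge c\log t)=O(T^{c/D}).$$

So (15) holds for all large $T$. Apply Theorem 2, and let $s\downarrow c/(2D)$ and $c\downarrow c_*$. Lemma 4 shows that $\gamma_T$ does not affect the exponent for $k^\circ$. ∎

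An initial design of fixed size, chosen independently of $f$, changes none of these results. It adds $O(1)$ to the upper bound. In the lower bound it can be included in $\mathcal G_0$, and it misses block $j$ with probability tending to one.

## 4 Results

We now apply the analysis to particular schedules. The numbers in this section are evaluations of the formulas, not experiments.

### 4.1 Selection of the Trade-off Parameter

The mean of the gamma schedule (4) is $d_c(\theta)\log t+O(1)$, where

$$d_c(\theta)=\frac{2\theta}{\log(1+\theta/2)}>4.$$

This coefficient is the critical dimension.

**Theorem 4.** *Run RGP-UCB with the schedule (4), and write $d_c=d_c(\theta)$.*

1. *If $D\le d_c$, then $BR_T=O(\sqrt{T\gamma_T\log T})$ for every $k\in\mathcal K_\nu$.*
2. *If $D>d_c$, then $k^\circ$ has $\gamma_T=O(\log^4T)$ and $BR_T=T^{\rho+o(1)}$. Here $\rho=1-ud_c/(2D)>1/2$, where $u>1$ is the unique solution of*

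$$\frac{d_c}\theta(u-1-\log u)+\frac{ud_c}D=1.$$

*In the second case, no kernel in $\mathcal K_\nu$ with polylogarithmic information gain has a larger exponent.*

*Proof.* For the first part, take $b_t^2=d_c\log t+(\log t)^{1/4}$ in Theorem 1. The variable $\beta_t$ is asymptotically normal with variance of order $\log t$, so $p_t\to1/2$. Since $\bar D\le d_c$, we have $b_t^Ce^{-b_t^2/(2\bar D)}=o(t^{-1/2})$. The claim follows from (1).

For the second part, $\kappa_t=(d_c/\theta)\log t+O(1)$. Cramér's theorem for sums of exponential variables gives $I(c)=0$ for $c\le d_c$, and

$$I(ud_c)=(d_c/\theta)(u-1-\log u)\qquad(u>1).$$

So $I(c)+c/D$ is continuous and strictly increasing. It is below 1 at $c=d_c$ and above 1 at $c=D$. Theorem 3 now applies with $d_c<c_*<D$. ∎

Under the standard assumption, the rate stated by Berk et al. [2020] is therefore valid for every kernel and every $\theta$ exactly when $d\le4$. For any fixed $\theta$, the exponent $\rho$ tends to 1 as $d$ grows. Table 1 evaluates it at the three scales recommended in their paper. Increasing $\theta$ raises the critical dimension, so the scale does affect the guarantee.

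| $\theta$ | $d_c(\theta)$ | $d\le4$ | $d=5$ | $d=10$ | $d=20$ | $d=100$ |
|---|---|---|---|---|---|---|
| 0.5 | 4.48 | 1/2 | 0.515 | 0.702 | 0.839 | 0.966 |
| 1 | 4.93 | 1/2 | 0.5002 | 0.655 | 0.805 | 0.957 |
| 8 | 9.94 | 1/2 | 1/2 | 0.50001 | 0.591 | 0.874 |

*Table 1: The worst-case exponent $\rho$ of RGP-UCB for $\nu=1$.*

### 4.2 Squared Exponential and Matérn Kernels

The failure requires a kernel that is rough relative to the dimension and yet has small information gain. The two most common families do not have this combination.

**Corollary 1.** *Let $d$ and $\theta$ be arbitrary, and use the schedule (4). For the squared exponential kernel, $BR_T=O(\sqrt{T\gamma_T\log T})$. For the Matérn kernel of any smoothness $\nu_0>0$,*

$$BR_T=O\big(\sqrt{T\gamma_T\log T}+T^{(\nu_0+d)/(2\nu_0+d)}\big).$$

*Proof.* The squared exponential kernel lies in $\mathcal K_d$, so Theorem 4 applies with $D=1$.

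The Matérn kernel lies in $\mathcal K_\nu$ for every $\nu<\nu_0$ [Da Costa et al., 2023]. Take $\nu=\nu_0/2$ and $b_t^2=4\log t$ in Theorem 1. Then $p_t\to1$, and the last sum is at most $T^{\max(0,\,1-2/\bar D)+o(1)}$. Finally, $2/\bar D=\min(2,\nu_0/d)>\nu_0/(2\nu_0+d)$. ∎

As $\gamma_T=\tilde O(T^{d/(2\nu_0+d)})$ for the Matérn kernel [Vakili et al., 2021], the second bound is the usual information-gain rate up to logarithms.

### 4.3 Standard GP-UCB

For the deterministic schedule $\beta_t=c\log(t+1)$ and $D\ge1$, Theorem 3 gives

$$\rho=\max\left\{\frac12,\ 1-\frac c{2D}\right\}.$$

For $c>D$, Theorem 1 with $b_t^2=\beta_t$ gives $O(\sqrt{T\gamma_T\log T})$. The threshold under the standard assumption is thus $d\log t$. This is a quarter of the mean used by IRGP-UCB, and no smaller multiple of $\log t$ works for all kernels. The practice of dividing the schedule of Srinivas et al. [2010] by five keeps the exponent $1/2$ exactly when $d\le4$.

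### 4.4 Fixed Distributions

Finally, we consider drawing every $\beta_t$ from the same distribution.

**Theorem 5.** *Fix any $d\ge1$ and $\nu>0$, and let the $\beta_t$ be independent copies of a positive variable $\beta$ with finite mean. The following are equivalent.*

1. *$BR_T\le T^{1/2+o(1)}\sqrt{\gamma_T}$ for every $k\in\mathcal K_\nu$.*
2. *$\log\mathbb P(\beta\ge u)=o(u)$ as $u\to\infty$.*

*Moreover, Algorithm 1 satisfies $BR_T=O\big(\sqrt{T\gamma_T}\,(\log T)^{1+a/2}\big)$ for every $d$, every $\nu$ and every $k\in\mathcal K_\nu$.*

*Proof.* Take $b_t^2=(\bar D+1)\log t$ in Theorem 1. The last sum is then $o(\sqrt T)$. Under the second condition, $p_t=t^{-o(1)}$, which gives the first. For Algorithm 1, $b_t^2/p_t=O((\log t)^{2+a})$, which gives the stated rate.

If the second condition fails, there are $\delta>0$ and $u_n\to\infty$ with $\mathbb P(\beta\ge u_n)\le e^{-\delta u_n}$. Put $c=D/2$ and $T_n=\lceil e^{u_n/c}\rceil$. The left side of (15) at $T_n$ is $O(T_n^{1-\delta c})$. Choose $s$ with $\max(1/2,1-\delta c)<2s<1$. Then $c<2Ds$, and Theorem 2 gives $BR_{T_n}\ge T_n^{1-s-o(1)}$ for $k^\circ$. As $s<1/2$ and $\gamma_T=O(\log^4T)$, the first condition fails. ∎

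A fixed gamma or shifted exponential distribution of scale $\theta$ has $I(c)=c/\theta$. For $D\ge1$, its worst-case exponent is therefore

$$\rho=\frac12+\frac D{2(D+\theta)}.$$

IRGP-UCB has $\theta=2$. Freezing its shift at any value gives the exponent $(d+1)/(d+2)$ when $\nu=1$, so its guarantee for finite search spaces cannot extend to all of $\mathcal K_1$. Algorithm 1 does have a guarantee on the whole class. It has a constant mean and needs no knowledge of the dimension, the smoothness or the Lipschitz constants. Its bound exceeds that of IRGP-UCB with a growing shift by a factor $(\log T)^{(1+a)/2}$.

### 4.5 Conclusion

The dimension-free gamma schedule of RGP-UCB attains its stated regret rate for all kernels precisely when $d/\nu\le2\theta/\log(1+\theta/2)$. We have found the exact worst-case exponent beyond this point, and shown that a tail heavier than exponential is what allows a fixed distribution to work for every kernel. The kernel in our lower bound is non-stationary and has non-constant variance. We do not know whether a stationary kernel can produce the same failure.
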